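# Optimal trading schedules in Kyle models with multiple insiders

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Foster and Viswanathan (1996), $M$ insiders with nondegenerate symmetric Gaussian signals trade at equally spaced times. We let the exchange choose the number and location of the trading times, with noise orders accumulating in between. The objective is to minimize the noise traders' expected loss in the symmetric linear equilibrium. For $M\ge4$, we prove that the infimum is given by a possibly empty session of continuous trading, understood as a limit of frequent auctions, followed by a single closing auction. The threshold is sharp: for $M=2$ and $M=3$, there are correlations for which an opening auction lowers the loss further. As $M\to\infty$ with a fixed positive correlation, the optimal session lasts asymptotically a fraction $1/(6M)$ of the day, and the loss is asymptotically half of that in Back, Cao, and Willard (2000).

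## 1 Introduction

In Kyle (1985), noise traders lose twice as much under continuous trading as in a single auction. Holden and Subrahmanyam (1992) find the opposite ranking for identically informed insiders, who compete their profits away when trading is frequent. Foster and Viswanathan (1996) allow imperfectly correlated signals, and then both effects are present: an initial "rat race" turns into a "waiting game." Back, Cao, and Willard (2000) solve the continuous-time model. For equally spaced trading times, Choi and Larsen (2026) prove that the discrete-time equilibrium exists and converges to the continuous-time one.

This paper asks when the market should be open. We minimize the noise traders' expected loss over all finite sets of trading times. For four or more insiders, we prove that the answer is to trade continuously until some time $t^*\in[0,\frac13)$, and then to hold one auction at the end of the day. The session lets the rat race run, and the halt prevents the insiders from splitting their orders during the waiting game. The time $t^*$ comes from an explicit one-dimensional minimization. For two or three insiders, we prove that this description can fail.

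The closest question known to us is in Fuchs and Skrzypacz (2019), who optimize the timing of trade in a lemons market and show that closures can improve on continuous trading. Their model has no order splitting and no competing insiders. Budish, Cramton, and Shim (2015) and Du and Zhu (2017) study periodic auctions in other models. Recent work on trading frequency in Kyle models also uses equal spacing. Kim, Choi, and Lim (2026) give convergence rates with one insider and oligopolistic market makers, and Sonntag (2027) varies the auction interval when the horizon is random. We know of no earlier solution of the scheduling problem with competing insiders.

Our proof turns the equilibrium recursion into a deterministic control problem and then rules out every auction except the last by perturbation arguments. Throughout, equilibria are symmetric and linear, and noise orders are exogenous. The criterion assigns no cost to delayed execution or to less informative prices.

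## 2 Foster and Viswanathan (1996) with arbitrary trading times

A *schedule* $\mathbf t$ consists of $N\in\mathbb N$ and times $0=t_0<t_1<\dots<t_N=1$. We set $\Delta_n:=t_n-t_{n-1}$.

*Noise traders:* Their orders at time $t_n$ are the increments $\Delta w_n\sim\mathcal N(0,\Delta_n)$ of a standard Brownian motion.

*Informed traders:* Trader $i\in\{1,\dots,M\}$ observes $\tilde a_i$. The signals are centered, jointly Gaussian, and independent of $w$. They have common variance $\sigma_{\tilde a}^2$ and common covariance $\rho$. The stock pays $\tilde v:=\sum_i\tilde a_i$. We always assume
$$M\ge2,\qquad -\frac{\sigma_{\tilde a}^2}{M-1}<\rho<\sigma_{\tilde a}^2.\tag{2.1}$$
Aggregate orders are $\Delta y_n:=\sum_j\Delta\theta_{j,n}+\Delta w_n$. Trader $i$'s orders $\Delta\theta_{i,n}$ must be square integrable and measurable with respect to $\sigma(\tilde a_i,y_1,\dots,y_{n-1})$.

*Market makers:* Prices follow $\Delta p_n=\lambda_n\Delta y_n$ with $p_0=0$.

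**Definition 2.1.** Non-zero constants $(\beta_n,\lambda_n)_{n=1}^N$ form a *symmetric linear equilibrium* if the rules $\Delta\theta_{j,n}=\beta_n(\tilde a_j-p_{n-1}/M)$ have two properties:

(i) When all traders follow them, $p_n=\mathbb E[\tilde v\mid y_1,\dots,y_n]$.

(ii) When all traders $j\ne i$ follow them, trader $i$ maximizes $\mathbb E[\sum_n(\tilde v-p_n)\Delta\theta_{i,n}]$ by following them too.

**Theorem 2.2.** *Under (2.1), every schedule has exactly one symmetric linear equilibrium.*

For $t_n=n/N$, existence is due to Choi and Larsen (2026). We need Theorem 2.2 only to make the scheduling problem well defined. The proof is in Section 4 and adapts their shooting argument.

The noise traders' expected loss, which equals the insiders' total expected profit, is
$$\mathcal L(\mathbf t):=\mathbb E\Big[\sum_{n=1}^N(p_n-\tilde v)\Delta w_n\Big]=\sum_{n=1}^N\lambda_n\Delta_n .$$

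## 3 Optimal schedules

We set
$$K:=M(M-1)(\sigma_{\tilde a}^2-\rho),\qquad P_0:=\frac K{\mathbb V[\tilde v]}=\frac{(M-1)(\sigma_{\tilde a}^2-\rho)}{\sigma_{\tilde a}^2+(M-1)\rho}.$$
Thus, $P_0$ is small for highly correlated signals, and $P_0\ge M-1$ exactly when $\rho\le0$. For $P>0$, we define
$$\varphi(P):=P^{1-\frac2M}e^{-\frac PM},\qquad \pi(P):=\frac1{2+P},\qquad c(P):=\frac{P(1+P+M)^2}{M(1+P)},\qquad \tau:=c\pi^2,$$
$$f(P):=\frac{(1+P)(2+P)^2}{(1+P+M)^2}+\frac M{1+P}-4-\frac{2P(1+P)}{1+P+M}.$$
For $Z\ge P_0$, we define
$$C(Z):=\int_{P_0}^Z\frac{\varphi(P)}{MP}dP+\varphi(Z)\pi(Z),\qquad T(Z):=\int_{P_0}^Z\frac{\varphi(P)^2}{M^2}dP+\varphi(Z)^2\tau(Z),\tag{3.1}$$
$$\ell(Z):=\frac{\sqrt K\,C(Z)}{\sqrt{T(Z)}},\qquad t(Z):=1-\frac{\varphi(Z)^2\tau(Z)}{T(Z)}.$$

The first result identifies $\ell(Z)$ as the loss from continuous trading on $[0,t(Z)]$ followed by one auction at time 1.

**Theorem 3.1.** *Assume (2.1). The function $t$ is an increasing bijection from $[P_0,\infty)$ to $[0,1)$. Along any sequence of schedules with $t_{N-1}\to t(Z)$ and $\max_{n<N}\Delta_n\to0$, we have $\mathcal L(\mathbf t)\to\ell(Z)$. Furthermore, $\ell(P_0)$ is the loss in a single auction, and $\ell(\infty)$ is the loss in Back, Cao, and Willard (2000).*

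The proof is in Section 4. The next theorem is our main result.

**Theorem 3.2.** *Assume (2.1) and $M\ge4$.*

1. *The function $\ell$ attains its minimum, and*
$$\inf_{\mathbf t}\mathcal L(\mathbf t)=\min_{Z\ge P_0}\ell(Z).\tag{3.2}$$
*Every schedule with $N\ge2$ has a strictly larger loss, and $\ell(\infty)$ is also strictly larger.*

2. *Every minimizer $Z^*$ has $t(Z^*)<\frac13$. If $\rho\le0$, then $t(Z^*)=0$. If $f(P_0)>0$, which holds for $\rho$ close to $\sigma_{\tilde a}^2$, then $t(Z^*)>0$.*

3. *Fix the correlation $\varrho:=\rho/\sigma_{\tilde a}^2\in(0,1)$. As $M\to\infty$, any minimizers satisfy*
$$t(Z^*)\sim\frac1{6M},\qquad \frac{\ell(Z^*)}{\ell(\infty)}\to\frac12,\qquad \frac{\ell(Z^*)}{\ell(P_0)}\to\sqrt{1-\varrho}.$$

The restriction $M\ge4$ cannot be removed.

**Theorem 3.3.** *Assume (2.1) and $M\in\{2,3\}$. The conclusions of Theorem 3.2.1 hold if $P_0\ge\frac2{M-1}$. However, $\inf_{\mathbf t}\mathcal L(\mathbf t)<\min_Z\ell(Z)$ for $M=2$ and all sufficiently small $P_0$, as well as for $M=3$ and $P_0=\frac1{10}$.*

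In these two examples, the improvement comes from an opening auction; we do not determine their optimal schedules. Theorems 3.2 and 3.3 are proven in Section 5.

## 4 Equilibrium proofs

### 4.1 First- and second-order conditions

Hats denote the processes obtained when all traders follow the linear rules. We set
$$P_n:=\frac K{\mathbb V[\tilde v\mid \hat y_1,\dots,\hat y_n]},\quad r_n:=\frac{P_n}{P_{n-1}}-1,\quad \varepsilon_n:=\frac{r_n(1+P_{n-1})}M,\quad \gamma_n:=\frac{M+r_n}{M(1+r_n)}.$$
Because $\Delta\hat y_n=\beta_n(\tilde v-\hat p_{n-1})+\Delta w_n$, Gaussian projection gives $r_nP_{n-1}=K\beta_n^2/\Delta_n>0$. It also shows that condition (i) is equivalent to $\lambda_n\beta_n=r_n/(1+r_n)$. In that case,
$$\lambda_n^2=\frac{Kr_n}{(1+r_n)^2P_{n-1}\Delta_n}.\tag{4.1}$$

**Lemma 4.1.** *Given (i), condition (ii) holds if and only if all $\lambda_n>0$, $\varepsilon_N=1$, and*
$$\frac{1-\varepsilon_n}{\lambda_n}=\frac{\gamma_{n+1}}{(1+r_{n+1})\lambda_{n+1}},\qquad n<N.\tag{4.2}$$

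*Proof.* By induction, trader $i$'s information before round $n$ is
$$\mathcal F_n:=\sigma\big(\tilde a_i,\ \beta_k(\tilde v-\tilde a_i)+\Delta w_k:\ k<n\big),$$
whatever her strategy. If she submits $\Delta\hat\theta_{i,n}+\eta_n$, then $\xi_n:=p_n-\hat p_n$ satisfies $\xi_n=\gamma_n\xi_{n-1}+\lambda_n\eta_n$ with $\xi_0=0$. She can therefore choose each $\xi_n\in L^2(\mathcal F_n)$ freely. Her expected profit changes by
$$\mathbb E\sum_n\xi_n\Big(\frac{\tilde v-\hat p_n}{\lambda_n}-\frac{\gamma_{n+1}(\tilde v-\hat p_{n+1})}{\lambda_{n+1}}-\Delta\hat\theta_{i,n}\Big)-\mathbb E\sum_n\frac{\xi_n^2-\gamma_n\xi_n\xi_{n-1}}{\lambda_n},\tag{4.3}$$
where terms with index $N+1$ are omitted.

The variable $M\tilde a_i-\tilde v$ has variance $K$ and is independent of $(\tilde v,w)$. Hence,
$$m_n:=\mathbb E[\tilde v-\hat p_{n-1}\mid\mathcal F_n]=\frac{M\tilde a_i-\hat p_{n-1}}{1+P_{n-1}}$$
is nondegenerate. We also have $\tilde v-\hat p_n=(\tilde v-\hat p_{n-1})/(1+r_n)-\lambda_n\Delta w_n$. The bracket in (4.3) therefore has $\mathcal F_n$-conditional mean
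$$\frac{m_n}{1+r_n}\Big(\frac{1-\varepsilon_n}{\lambda_n}-\frac{\gamma_{n+1}}{(1+r_{n+1})\lambda_{n+1}}\Big).$$
Varying one $\xi_n$ at a time shows that the stated conditions are necessary.

Conversely, under these conditions the first expectation in (4.3) vanishes. The inequality $2\xi_n\xi_{n-1}\le(1+r_n)\xi_n^2+\xi_{n-1}^2/(1+r_n)$ and (4.2) give
$$\sum_n\frac{\xi_n^2-\gamma_n\xi_n\xi_{n-1}}{\lambda_n}\ge\sum_n\frac{\xi_n^2}{2\lambda_n}\Big(\varepsilon_n-\frac{r_n}M\Big)\ge0.\qquad\diamondsuit$$

*Proof of Theorem 2.2.* By (4.1), the conditions in Lemma 4.1 read
$$\sqrt{\Delta_n\Big(1+\frac1{r_n}\Big)}\Big(M-r_n-\frac{P_nr_n}{1+r_n}\Big)=\sqrt{\frac{\Delta_{n+1}}{r_{n+1}}}\;\frac{M+r_{n+1}}{1+r_{n+1}},\tag{4.4}$$
with right-hand side zero for $n=N$. Where it is nonnegative, the left-hand side decreases strictly in $r_n$ from $\infty$ to $0$, and it decreases in $P_n$. The right-hand side decreases in $r_{n+1}$.

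Thus, $P_N>0$ determines $r_N,P_{N-1},r_{N-1},\dots$ uniquely and continuously. By backward induction, each $r_n$ decreases in $P_N$, and each $P_{n-1}=P_n/(1+r_n)$ increases strictly in $P_N$. The resulting initial value lies between $(1+M)^{-N}P_N$ and $P_N$. It therefore equals $P_0$ for exactly one $P_N$. $\diamondsuit$

### 4.2 A deterministic control problem

A *state* is a pair $(P,W)$, and the initial state is $(P_0,\varphi(P_0))$. Two kinds of moves accumulate *cost* and *time*.

An *auction* has a size $r\in(0,R]$, where $R:=M/(1+P)$. With $\varepsilon:=r/R$ and $L:=(1+r)/(M+r)$, its new state, cost, and time are
$$P_+=P(1+r),\quad W_+=WML(1-\varepsilon),\quad \Delta C=\frac{Wr}{M+r},\quad \Delta T=W^2PrL^2.\tag{4.5}$$
Its *depth* is $D:=\Delta T/\Delta C=WP(1+r)L$. The auction is *interior* if $r<R$ and *closing* if $r=R$. A closing auction has cost $W\pi(P)$, time $W^2\tau(P)$, and depth $WD_*(P)$, where $D_*:=c\pi$. Because $\Delta C$ and $D$ increase in $r$, every auction satisfies
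$$\Delta C\le W\pi(P),\qquad D\le WD_*(P).\tag{4.6}$$

In a *session*, $P$ increases continuously and $W$ stays proportional to $\varphi(P)$. Cost and time accumulate as $W\,dP/(MP)$ and $W^2dP/M^2$.

A *path* is a finite sequence of sessions and interior auctions followed by one closing auction. We write $C$ and $T$ for its total cost and time. Paths without interior auctions give (3.1). Rescaling $W$ along a whole path leaves $T/C^2$ unchanged, so we may normalize $W$ at any one state.

**Lemma 4.2.**

1. *Schedules correspond bijectively to paths without sessions. Under this correspondence, $\Delta_n=\Delta T_n/T$ and $\mathcal L(\mathbf t)=\sqrt K\,C/\sqrt T$.*
2. *If a path's sessions are partitioned into auctions whose maximal size tends to zero, the totals converge to $(C,T)$.*
3. *The cost remaining from any state $(P,W)$ is at least $W\pi(P)$.*
4. *The cost and time remaining from $(P,W)$ tend to zero as $P\to\infty$, uniformly over all paths.*

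*Proof.* 1. Along a path without sessions, (4.5) gives
$$D_n(1-\varepsilon_n)=\frac{P_nW_n}M=\frac{D_{n+1}\gamma_{n+1}}{1+r_{n+1}}.$$
Hence, (4.2) says that $1/\lambda_n=\kappa D_n$ for a constant $\kappa>0$. Then (4.1) reads $\Delta_n=K\kappa^2\Delta T_n$, and so $\lambda_n\Delta_n=K\kappa\Delta C_n$. The condition $\sum_n\Delta_n=1$ gives $\kappa=(KT)^{-1/2}$. These steps are reversible.

2\. For bounded $P$, the increments of $\log W$, cost, and time in (4.5) agree with those of the session from $P$ to $P_+$ up to $O(r^2)$. The sum of the sizes stays bounded, so the total error vanishes.

3\. The sum of the accumulated cost and $W\pi(P)$ is nondecreasing. In a session, its derivative with respect to $\log P$ is $2W\pi^2$. In an auction, its increment is
$$\Delta C+W_+\pi(P_+)-W\pi(P)=\frac{2rW_+}{(1+r)(2+P)(2+P_+)}.\tag{4.7}$$

4\. Set $U:=W/P$. An auction has $U_+/U\le1-\varepsilon\le e^{-(P_+-P)/M}$, and a session satisfies the same exponential bound. Thus, $U\le\text{const}\cdot e^{-P/M}$. An auction also has
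$$P_+-P<M,\qquad \Delta C\le \frac{U(P_+-P)}M,\qquad \Delta T\le \frac{U^2P_+^2(P_+-P)}{M^2}.$$
Both remainders are therefore at most $\text{const}\cdot\int_P^\infty(1+x)^2e^{-x/M}dx$. $\diamondsuit$

### 4.3 Proof of Theorem 3.1

The function
$$q(Z):=\frac Z{M^2\tau(Z)}=\frac{(1+Z)(2+Z)^2}{M(1+Z+M)^2}$$
is increasing, and
$$\frac{t(Z)}{1-t(Z)}=q(Z)\int_{P_0/Z}^1\frac{\varphi(xZ)^2}{\varphi(Z)^2}dx.\tag{4.8}$$
The integrand increases in $Z$. Therefore, (4.8) increases strictly from $0$ to $\infty$.

Consider a sequence of schedules as in the theorem. Since $(\Delta C)^2/\Delta T\le1/P-1/P_+$, the Cauchy–Schwarz inequality gives $T\ge P_0C^2$. This is bounded away from zero by Lemma 4.2.3. Because $\Delta T_N/T=\Delta_N\to1-t(Z)>0$, Lemma 4.2.4 shows that $P_{N-1}$ is bounded. So is $P_N<P_{N-1}+M$.

Next, (4.4) gives
$$\frac{\Delta_n}{r_n}\ge\frac{\Delta_{n+1}/r_{n+1}}{(1+r_n)(1+r_{n+1})^2},\qquad\text{and hence}\qquad \frac{\Delta_n}{r_n}\ge\Big(\frac{P_0}{P_N}\Big)^3\frac{\Delta_N}M .$$
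Thus, $\max_{n<N}r_n\to0$. By Lemma 4.2.2, every limit point $Z_1$ of $P_{N-1}$ has $t(Z_1)=t(Z)$. Consequently, $P_{N-1}\to Z$ and $\mathcal L(\mathbf t)\to\ell(Z)$. The case $Z=P_0$ is the single auction.

Finally, we recall the equilibrium of Back, Cao, and Willard (2000) as it is stated in Choi and Larsen (2026, Section 3). The remaining variance is $KS$ and the price impact is $\lambda=\sqrt{-KS'}$, where
$$S''=\frac{4(M-1)S-2}{MS^2}(S')^2,\qquad S(0)=1/P_0,\qquad S(1)=0.$$
For $P:=1/S$, this ODE says that $\varphi(P)^2P'$ is constant. The boundary values force the constant to be $M^2T(\infty)$. Changing variables gives $\int_0^1\lambda\,dt=\ell(\infty)$. $\diamondsuit$

## 5 Optimality proofs

By Lemma 4.2, we must maximize $T/C^2$ over paths.

### 5.1 Optimal paths

We define
$$s:=4\pi+\frac fM,\qquad m:=\frac{cs}2=D_*\Big(2+\frac f{2M\pi}\Big).$$
Suppose a path's closing auction starts at $(Z,W)$, and we postpone it by inserting a session. With dots denoting derivatives with respect to $\log Z$, direct differentiation gives
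$$\dot C=2W\pi(Z)^2,\qquad \dot T=W^2\tau(Z)s(Z)=Wm(Z)\dot C.\tag{5.1}$$

**Lemma 5.1.**

1. *The functions $f$, $s$, and $D_*(P)/P$ are strictly decreasing, $D_*$ is increasing on $(0,1]$, and $s(M-1)<0$.*
2. *For every $k\ge0$, the ratio $T/C^2$ attains its maximum over paths with at most $k$ interior auctions.*

*Proof.* 1. Put $y:=1+P$, $\nu:=y+M$, and $\theta:=(1+y)/\nu\in(0,1)$. Then
$$f'\le\frac{2+\theta+y(5\theta-2\theta^2-4)}\nu-\frac M{y^2}\le\frac{3-y}\nu-\frac M{y^2}<0,$$
because $(3-y)y^2\le4<M\nu$. Also,
$$s(M-1)=\frac4{M+1}+\frac1{4M^2}-\frac34-\frac3{2M}<0.$$
The claims about $D_*$ follow by logarithmic differentiation.

2\. We describe such a path by $k+1$ session increments of $P$ and $k$ values of $\varepsilon$, with zeros representing absent moves. By Lemma 4.2.3–4, $T/C^2$ extends continuously to the compact set $[0,\infty]^{k+1}\times[0,1]^k$. Take a maximizer, and discard everything after the first move that is an infinite session or has $\varepsilon=1$. The last remaining move cannot be an infinite session. Indeed, by (5.1) and part 1, closing at a large finite $Z$ would give a larger $T$ and a smaller $C$. $\diamondsuit$

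We call a path *optimal* if it is a maximizer in Lemma 5.1.2 for some $k$. None of the comparisons in Sections 5.1–5.4 increases the number of interior auctions.

For an optimal path, we set $\mu:=2T/C$. Every feasible first variation satisfies $\delta T-\mu\,\delta C\le0$. At each state on the path, we split the totals into past and future parts and define
$$X:=2T_{\rm fut}-\mu C_{\rm fut}=\mu C_{\rm past}-2T_{\rm past}.$$
This is the first variation of $T-\mu C$ when all future values of $W$ are scaled up proportionally.

**Lemma 5.2.** *At every state $(P,W)$ of an optimal path, we have $X\ge2W^2\tau(P)-\mu W\pi(P)$ and $X\ge0$.*

*Proof.* Let $(\tilde C,\tilde T)$ be the totals obtained by closing at this state. Lemma 4.2.3 gives $\tilde C\le C$. Optimality then gives $2\tilde T\le\mu\tilde C^2/C\le\mu\tilde C$, which is the first inequality.

Initially, $X=0$. An auction changes $X$ by $(\mu-2D)\Delta C$. If this change is negative, the first inequality and (4.6) give
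$$X\ge W\pi(2WD_*-\mu)\ge(2D-\mu)\Delta C,$$
so $X$ remains nonnegative. In a session, $dX=(\mu-2WP/M)\,dC_{\rm past}$. Wherever $X<0$, the first inequality gives $\mu>2WD_*>2WP/M$, so $X$ is increasing there. Hence, $X$ cannot become negative. $\diamondsuit$

### 5.2 Interior auctions

Fix an interior auction of size $r$ in an optimal path, and normalize its starting state to $(P,1)$. We replace it by a session from $P$ to $Pe^h$ followed by an auction ending at the same $P_+$. At $h=0$, the auction's starting state and size have the $h$-derivatives
$$\dot P=P,\qquad \dot W=\frac{M-2-P}M,\qquad \dot r=-(1+r).$$
Set
$$\omega:=L-\frac{2+P}M,\qquad j:=\frac{1+P+r}{1-\varepsilon}.$$
By (4.5), the cost of the two moves, their time, and $\log W_+$ have the respective derivatives
$$\Big(\omega+\frac1M\Big)\Delta C,\qquad 2\omega\Delta T-P\Big(L^2-\frac1{M^2}\Big),\qquad \omega+\frac jM .$$
Let $X$ be taken at the start of the auction, so that its value at the end is $X+\mu\Delta C-2\Delta T$. Adding the three effects, optimality requires
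$$\Gamma(\mu,X):=\Big(\omega+\frac jM\Big)X+\frac{(j-1)\Delta C}M\mu-\frac{2j\Delta T}M-P\Big(L^2-\frac1{M^2}\Big)\le0.\tag{5.2}$$
The affine function $\Gamma$ is strictly increasing in both arguments. Because $L-\frac1M=\frac{M-1}M\Delta C$, we have
$$\Gamma(\mu,0)=\frac{\Delta C}M\Big((j-1)\mu-2jD-P(M-1)\big(L+\tfrac1M\big)\Big).\tag{5.3}$$

**Lemma 5.3.** *For $M\ge2$, every interior auction in an optimal path satisfies $\Gamma(0,2\tau(P))>0\ge\Gamma(2D_*(P),0)$ and*
$$1+P<\frac{M+1}{M-1}(1-r).\tag{5.4}$$

*Proof.* Let $\Lambda:=(1+R)/(M+R)$. Then $\tau=PR\Lambda^2$, $D_*=P(1+R)\Lambda$, and
$$\frac{\tau-\Delta T}{1-\varepsilon}=\tau+\frac{PR(ML-1)(\Lambda+L)}{M+R}.$$
We multiply by $2(1+P+r)/M$ and use $(1+P)R=M$, $R\le M$, and $\Lambda\ge\frac1M$. This gives
$$\frac{2j(\tau-\Delta T)}M\ge\frac{2\tau(1+P+r)}M+P\Big(L^2-\frac1{M^2}\Big).$$
Therefore, $\Gamma(0,2\tau)\ge2\tau(L-\frac1M+\frac rM)>0$.

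By Lemma 5.2, the pair $(\mu,X)$ dominates a point on the segment from $(0,2\tau)$ to $(2D_*,0)$. Thus, (5.2) forces $\Gamma(2D_*,0)\le0$.

Since $j(D_*-D)=P(M+Rr)\big(\Lambda+L(1-\Lambda)\big)$, formula (5.3) turns this inequality into
$$2(M+Rr)\big(\Lambda+L(1-\Lambda)\big)-2(1+R)\Lambda-(M-1)\big(L+\tfrac1M\big)\le0.$$
The coefficient of $L$ is $(M-1)(M-R+2Rr)/(M+R)>0$. Replacing $L$ by its lower bound $1/M$ gives
$$(M-1)(1+R)\le(1-r)R\big(R+2-\tfrac1M\big).$$
In terms of $y:=1+P$, this is
$$y\le(1-r)\Big(\frac M{M-1}+\frac y{M+y}\Big).$$
At $y^*:=\frac{M+1}{M-1}$, we have $\frac{y^*}{M+y^*}<\frac1{M-1}$. Because $y-\frac y{M+y}$ is increasing, we first get $y<y^*$, and then we get (5.4). $\diamondsuit$

For $M\ge4$, inequality (5.4) implies
$$P_++r<\frac2{M-1},\qquad (1+P)(1+r)<\frac53,\qquad r<\frac25,\qquad \varepsilon<\frac1{10}.\tag{5.5}$$

### 5.3 The closing auction

We set $z:=\frac23$ for $M=4$, $z:=\frac12$ for $M=5$, and $z:=\frac25$ for $M\ge6$. By (5.5), every interior auction in an optimal path has $P_++r<z$.

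**Lemma 5.4.** *Let $M\ge4$. If an optimal path is not a single auction, its closing auction starts at a state $(Z,W)$ with $Z>z$.*

*Proof.* **Step 1/4:** Postponing the closing auction cannot help, so (5.1) gives $\mu\ge Wm(Z)$. Lemma 5.2 gives $0\le X=W\pi(2WD_*-\mu)$. Together, these inequalities give $f(Z)\le0$.

For $M\ge6$, we have $f(\frac25)>\frac6{1.4}-4-\frac{1.12}{7.4}>0$, and the lemma follows. From now on, $M\in\{4,5\}$.

**Step 2/4:** We show $Z>z_0$, where $z_0:=\frac14$ for $M=4$ and $z_0:=\frac25$ for $M=5$.

Let $A(Z)$ and $B(Z)$ be the time and cost of a session from $(Z,\varphi(Z))$ to $P=1$ followed by a closing auction. We claim that $A>cB^2$ on $(0,z_0]$. The function $A$ is decreasing. Because $\varphi$ increases on $(0,1]$ and $\varphi(1)>\frac32\varphi(z_0)$, we have $MB/\varphi\ge\frac M2+\log\frac1{z_0}>2(1+Z)$. Therefore,
$$\frac{d\log(cB^2)}{d\log Z}\ge\frac1{1+Z}-\frac{2\varphi}{MB}>0,$$
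and it suffices to check $Z=z_0$. In the integral for $A$, we bound the exponential by its value at $P=1$. In the integral for $B$, we use $e^{-x}\le1-x+x^2/2$. This gives the following bounds, which prove the claim.

| $M$ | $A(z_0)>$ | $B(z_0)<$ | $c(z_0)<$ |
|---|---|---|---|
| 4 | 0.320 | 0.477 | 1.379 |
| 5 | 0.375 | 0.397 | 2.341 |

Suppose $Z\le z_0$. Postponing the close to $P=1$ then produces a future cost $\sigma W\pi$ with $\sigma\ge1$, and a future time strictly above $\sigma^2W^2\tau$. The function
$$\sigma\mapsto\sqrt{T_{\rm past}+\sigma^2W^2\tau}-\frac{\sqrt T}C\big(C_{\rm past}+\sigma W\pi\big)$$
is convex. At $\sigma=1$, it vanishes and has derivative $X/(2\sqrt T)\ge0$. Hence, the postponed path is strictly better, a contradiction.

**Step 3/4:** Suppose that $Z\le z$ and that a session precedes the closing auction. Then $Z$ can be moved in both directions. By (5.1), the first-order condition is $Wm=\mu$, so $s(Z)>0$. The second-order condition gives
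$$\frac{d\log(Wm)}{d\log Z}\le\frac{\dot T}T-\frac{\dot C}C=\frac{\dot T}{2T}\le\frac s2 .$$
With $\nu:=1+Z+M$, the resulting inequality reads $\Psi(Z)\le0$, where
$$\Psi:=a-\frac bs,\qquad a:=\frac1{2(1+Z)}+\frac Z{2+Z}+\frac Z\nu-\frac q2,\qquad b:=-Zs'.$$
We obtain a contradiction by showing $\Psi>0$ on $(0,z]$. Note that $a\ge(1-q)/2$.

For $M=5$ and $Z\le\frac12$, we have $a>0.47$, $s\ge s(\frac12)>1.46$, and
$$b\le\frac{4Z}{(2+Z)^2}+\frac Z{(1+Z)^2}+Z\Big(\frac25-\frac{12}{\nu^2}\Big)<0.61.$$
Thus, $as>b$.

For $M=4$, partial fractions give
$$s=\frac4{2+Z}+\frac1{1+Z}-\frac{1+Z}4-\frac7{4\nu}-\frac9{\nu^2},$$
$$b=\frac{4Z}{(2+Z)^2}+\frac Z{(1+Z)^2}+Z\Big(\frac14-\frac7{4\nu^2}-\frac{18}{\nu^3}\Big).$$
At $Z=\frac23$, we have $a>0.6215$, $s>1.0942$, and $b<0.6794$. Hence, $\Psi(\frac23)>0$. On $(0,\frac23]$, the function $b$ is increasing, $s>0$, $a>0.45$, and
$$Za'\le\frac{5Z}{\nu^2}+\frac{Z^2(4+3Z)}{2(1+Z)^2(2+Z)^2}<0.11+0.08<a^2 .$$
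At any zero of $\Psi$, we therefore have $Z\Psi'\le Za'-a^2<0$. This is impossible at the largest zero in $(0,\frac23)$, so $\Psi$ has no zero there.

**Step 4/4:** Suppose that $Z\le z$ and that an interior auction precedes the closing auction. We normalize the interior auction's starting state to $(P,1)$, so the closing auction starts at $(Z,W_+)$ with $Z=P(1+r)$.

Varying $r$ gives $\partial_rT=\mu\,\partial_rC$. By (4.7), $\partial_rC$ has the sign of
$$1-\frac\varepsilon{1-\varepsilon}-\frac r{M+r}-\frac{rP}{2+Z},$$
which is positive by (5.5). Step 1 gives $\mu\ge\mu_0:=W_+m(Z)$, and the values of $s$ in Step 3 give $\mu_0>0$. Hence,
$$\partial_rT-\mu_0\partial_rC\ge0.\tag{5.6}$$

By (5.1), raising $Z$ at the same rate through a session has no first-order effect on $T-\mu_0C$. Subtracting this variation gives
$$\partial_rT-\mu_0\partial_rC=J_1-\mu_0J_2-X_0J_3,$$
where $X_0:=2W_+^2\tau(Z)-\mu_0W_+\pi(Z)=W_+^2D_*(Z)|f(Z)|/(2M)$ and
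$$\begin{aligned}
J_1&:=\partial_r\Delta T-\frac{PW_+^2}{M^2}=PL^2\Big(\frac{2r(M-1)}{(1+r)(M+r)}+2\varepsilon-\varepsilon^2\Big),\\
J_2&:=\partial_r\Delta C-\frac{W_+}{M(1+r)}=\frac{r(P+\varepsilon)}{(M+r)^2}\ge\frac{rP}{M(M+r)},\\
J_3&:=\frac{M-2-Z}{M(1+r)}-\partial_r\log W_+=\frac rM\Big(\frac{(1+P)^2}{M(1-\varepsilon)}+\frac2{1+r}-\frac1{M+r}\Big)\ge\frac{2r}{M(1+r)}.
\end{aligned}$$
Let $\kappa:=rPL^2/(1+r)$. By (5.5), we have $(1+r)(1-\varepsilon)^2\ge1$, and
$$\frac{J_1}\kappa\le2\Big(1+\frac{Z+r}M\Big)<\frac73,$$
$$\frac{\mu_0J_2+X_0J_3}\kappa\ge(1-\varepsilon)m+\frac{D_*|f|}Z\ge1.8D_*+\frac{D_*}Z\,|f|\Big(1-\frac{Z(2+Z)}{2M}\Big).\tag{5.7}$$
Here $m$, $D_*$, and $f$ are evaluated at $Z$. Lemma 5.1.1 and endpoint evaluations give the following lower bounds on $[z_0,z]$.

| $M$ | range of $Z$ | $D_*$ | $D_*/Z$ | $-f$ | $1-\frac{Z(2+Z)}{2M}$ |
|---|---|---|---|---|---|
| 4 | $[\frac14,\frac13]$ | 0.61 | 2.28 | 0.68 | 0.90 |
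| 4 | $[\frac13,\frac23]$ | 0.76 | 1.80 | 0.91 | 0.77 |
| 5 | $[\frac25,\frac12]$ | 0.97 | 2.25 | 0.40 | 0.87 |

In each row, the right-hand side of (5.7) exceeds $2.4>\frac73$. This contradicts (5.6). $\diamondsuit$

The next lemma bounds the average depth of a session that runs until $z$ together with its closing auction.

**Lemma 5.5.** *Let $M\ge4$ and $P\le z$. Let $A$ and $B$ be the time and cost of a session from $(P,W)$ to $z$ followed by a closing auction. Then $A/B\ge W(1+P/M)$.*

*Proof.* We normalize $W=\varphi(P)$ and put $u:=P^{1-2/M}$. Since $u\ge\varphi(P)(1+P/M)$, it suffices to show $A\ge uB$.

For $M\ge5$, Lemma 4.2.3 gives
$$\frac{d(uB)}{du}=B-\frac{\varphi(P)}{M-2}\ge\varphi(P)\Big(\frac1{2+P}-\frac1{M-2}\Big)\ge0,$$
whereas $A$ decreases in $u$. It remains to check $P=z$, where the claim is $D_*(z)\ge e^{z/M}$. For $M=5$, we have $D_*(\frac12)>1.12>e^{1/10}$. For $M\ge6$, we have $D_*(\frac25)>1.08>e^{1/15}$.

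For $M=4$, put $u_1:=\sqrt{2/3}$. Using $e^{-x}\le1-0.92x$ on $[0,\frac16]$ for the first bound, we get
$$B=\frac38u_1e^{-1/6}+\frac12\int_u^{u_1}e^{-x^2/4}dx\le0.647-\frac u2+0.0384u^3,$$
$$A\ge e^{-1/3}\Big(\frac23\,\tau\big(\tfrac23\big)+\frac{4/9-u^4}{32}\Big)\ge0.225-0.0224u^4.$$
Thus, $A-uB\ge0.225-0.647u+0.5u^2-0.061u^4$. This polynomial is convex on $[0,1]$. At $u=\frac34$, its value exceeds $0.001$ and its derivative lies in $(0,0.001)$. It is therefore positive on $[0,1]$. $\diamondsuit$

### 5.4 Remaining proof of Theorem 3.2

1\. Suppose an optimal path has an interior auction. Take the last one, and normalize its starting state to $(P,1)$. By (5.5) and Lemma 5.4, it is followed by a session that runs from $P_+$ past $z$.

Let $(A_+,B_+)$ be as in Lemma 5.5 for the state $(P_+,W_+)$. Set $A:=\Delta T+A_+$ and $B:=\Delta C+B_+$. Applying Lemma 5.2 at level $z$ shows that, at the start of the auction,
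$$X\ge2A-\mu B.\tag{5.8}$$

We first bound $A/B$. We have
$$W_+=1+(M-2-r-P_+)\Delta C\ge1+\tfrac43\Delta C,\qquad B_+\ge W_+\pi(P_+)\ge\tfrac38 .$$
Lemma 5.5 and $\Delta C\le r/4$ then give
$$\frac AB\ge\Big(1+\frac PM\Big)\frac{1+\frac43\Delta C}{1+\frac83\Delta C}\ge\frac{1+P/M}{1+r/3}.\tag{5.9}$$

By (5.3), the inequality $\Gamma(2A/B,0)>0$ is equivalent to
$$\frac AB\Big(1+\frac{r+\varepsilon}P\Big)>(1+P+r)(1+r)L+\frac{(1-\varepsilon)(M-1)}2\Big(L+\frac1M\Big).\tag{5.10}$$
Inequality (5.4) gives $(1+P)(2+r)+(1+r)^2<\frac92$. Since $L\le(1+r)/M$, the right-hand side of (5.10) is at most
$$1+\frac PM+\frac rM\Big((1+P)(2+r)+(1+r)^2+\frac{M-1}2\Big)\le\Big(1+\frac PM\Big)\Big(1+\frac{3r}2\Big).$$
On the left-hand side, $P<\frac2{M-1}$ gives
$$\frac{r+\varepsilon}P>\frac{M^2+1}{2M}\,r\ge\frac{17}8r.$$
Finally, $1+\frac{17}8r>(1+\frac r3)(1+\frac{3r}2)$ for $0<r<\frac25$. Thus, (5.9) implies (5.10).

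Lemma 5.3 now gives $\Gamma(2A/B,0)>0\ge\Gamma(2D_*(P),0)$, so $A/B>D_*(P)$. Since $B\ge\pi(P)$, we get $A>\tau(P)$. Lemma 5.3 then gives $\Gamma(0,2A)>0$ as well. By (5.8) and $X\ge0$, the pair $(\mu,X)$ dominates a point on the segment from $(0,2A)$ to $(2A/B,0)$. Hence, $\Gamma(\mu,X)>0$, which contradicts (5.2).

Therefore, no optimal path has an interior auction. By Lemmas 5.1.2 and 4.2.1, $\ell$ attains its minimum and $\mathcal L(\mathbf t)\ge\min\ell$, with strict inequality for $N\ge2$. Theorem 3.1 then gives (3.2). By (5.1) and Lemma 5.1.1, we have $\ell'(Z)>0$ for $Z\ge M-1$, so $\ell(\infty)>\min\ell$.

2\. The last observation shows that $Z^*=P_0$ or $Z^*<M-1$. In particular, $Z^*=P_0$ when $\rho\le0$.

For $Z<M-1$, we have $q(Z)\le q(M-1)\le\frac{25}{64}$. Because $\varphi$ peaks at $M-2$, the integrand in (4.8) is at most $\varphi(M-2)^2/\varphi(M-1)^2\le e^{1/8}$. Thus, (4.8) is less than $\frac12$, and $t(Z^*)<\frac13$.

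At $Z=P_0$, (5.1) gives $d\log(T/C^2)/d\log Z=f(P_0)/M$. Hence, $f(P_0)>0$ forces $Z^*>P_0$. This applies to small $P_0$ because $f(0+)=M-4+4/(M+1)^2>0$.

3\. We have $P_0\to(1-\varrho)/\varrho$. Write $Z=Z^*$. If $Z>P_0$, then $s(Z)>0$ and $Z<M-1$. Combining these facts with
$$f(Z)\le\frac M{1+Z}-\frac{(1+Z)(Z-2)}{1+Z+M}$$
gives $(1+Z)^2(Z-2)<10M^2$. Hence, $Z=O(M^{2/3})$.

Uniformly on this range, $\varphi(P)\sim P$, and the two integrals in (3.1) are $O(Z/M)$ and $O(Z^3/M^2)$. Consequently,
$$\frac{T(Z)}{C(Z)^2}\sim\frac{MZ}{1+Z}.$$
Comparison with $Z=\sqrt M$ shows that $Z^*\to\infty$ and that the maximal ratio is asymptotic to $M$. On the other hand, $C(\infty)\to1$, $T(\infty)\sim M/4$, and $c(P_0)\sim M(1-\varrho)$. This proves the two limits for $\ell$.

The first-order condition $\varphi m=2T/C$ reads
$$1+\frac{(2+Z)f(Z)}{4M}=1+O(Z/M),$$
so $f(Z^*)=O(1)$. Thus, $\frac M{1+Z}-\frac{2Z(1+Z)}{1+Z+M}=O(1)$ at $Z=Z^*$. Both terms diverge, which gives $(Z^*)^3\sim M^2/2$. Since $T(Z^*)\sim M$, we obtain
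$$t(Z^*)\sim\frac{(Z^*)^3}{3M^3}\sim\frac1{6M}.\qquad\diamondsuit$$

### 5.5 Proof of Theorem 3.3

If $P_0\ge\frac2{M-1}$, then (5.4) excludes interior auctions. The last paragraph in the proof of Theorem 3.2.1 then applies.

For the two examples, let $Z^*$ minimize $\ell$ and set $\mu:=2T(Z^*)/C(Z^*)$. It suffices to prove
$$Z^*>P_0,\qquad \mu<2\varphi(P_0)\Big(1+\frac{P_0}M\Big).\tag{5.11}$$
To see this, replace the part of the session from $P_0$ to $P_0(1+r)$ by one auction. Then $C$, $T$, and $W_+$ change by $O(r^2)$. Since $X=O(r)$ at level $P_0(1+r)$, the change in $W_+$ contributes only $O(r^3)$ to $T-\mu C$. Expanding (4.5) shows that $T-\mu C$ changes by
$$\frac{P_0\varphi(P_0)}{M^2}\Big(\varphi(P_0)\Big(1+\frac{P_0}M\Big)-\frac\mu2\Big)r^2+O(r^3).$$
Under (5.11), $T/C^2$ therefore increases strictly for small $r$. Lemma 4.2.2 transfers the improvement to a finite schedule.

To verify (5.11), we use that $Z^*>P_0$ implies $Z^*<M-1$ and $\mu=\frac12(\varphi cs)(Z^*)$.

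**Case 1/2:** Let $M=2$ and $P_0\downarrow0$. The ratio $T(1)/C(1)^2$ is of order $(\log P_0)^{-2}$, whereas $c(P_0)=O(P_0)$. Hence, $Z^*>P_0$. On $(0,1)$, we have $s\le\frac{11}9$ and $\varphi c\le\frac92Ze^{-Z/2}<2.73$. This gives $\mu<1.67$, while the bound in (5.11) tends to $2$.

**Case 2/2:** Let $M=3$ and $P_0=\frac1{10}$. The exponential bounds from Step 2 of Lemma 5.4 give $T(1)>0.271$ and $C(1)<0.704$. Thus, $T(1)/C(1)^2>0.54>c(P_0)$, and $Z^*>P_0$. Expanding $cs$ gives
$$9(1+Z)^2(2+Z)\big(\tfrac52-cs\big)=45+(58.5Z^3-55.5Z)+(46Z^4-50Z^2)+12Z^5+Z^6.$$
For $Z>0$, the two brackets on the right exceed $-21$ and $-14$, so $cs<\frac52$. Since $\varphi\le e^{-1/3}$, we get $\mu<0.9$. The bound in (5.11) exceeds $0.92$. $\diamondsuit$
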